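# The difference between optimized and random linear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random nodes is an optimized recurrent network worth? We answer this for stable, noiseless linear networks with scalar stationary input. Performance is measured by linear predictive information, which for Gaussian input is the mutual information between network state and future. For every input that is not perfectly linearly predictable, nodes have diminishing returns. For any two networks, the worst-case performance ratio over all such inputs is within a universal constant factor of an explicit function of their eigenvalues. We also determine, up to a universal constant factor, how many independently drawn eigenvalues are needed to recover half the performance of a given network, in expectation, on every such input. For predictive capacity and inputs with square-summable autocorrelation, the same count is correct up to a factor logarithmic in the size of the given network.

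---

A recurrent network can be made a better predictor by tuning it or by enlarging it. Echo state networks [1] take the second route. Their recurrent weights are drawn at random and only a readout is fitted, so one would like to know how many nodes this wastes.

Marzen [2] introduced the predictive capacity of a linear network and evaluated it on inputs from simple Hidden Markov models. She found numerically that one optimized node does about as well as five random ones. She left open whether this factor survives for nonlinear networks, or for inputs with uncountably many hidden states, such as chaotic signals. Behind the latter question lies a broader one: what does a comparison of two networks on simple inputs say about all other inputs?

Ref. [3] bounded memory and predictive capacity for general stationary inputs, but those bounds see the network only through its size. Ref. [4] solved the training dynamics of decoupled recurrent modes under correlated input. In system identification, Blaschke products are the classical measure of how well a set of poles reproduces a damped mode [5]. Refs. [6, 7] proved Szegő-type theorems for the matrices that appear below, with the input fixed and the number of nodes growing. The closest mathematical precursor is Ref. [8], whose entropy function is, in our terms, twice the predictive information of one node. That function was observed there to be superharmonic and to decrease along the Schur algorithm.

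The bounds below compare networks of any finite size, with constants that do not depend on the input. They concern stable, noiseless linear networks with scalar input, and there are two main findings. First, for predictive information, white noise with one weak damped mode is already the hardest test of one network against another, up to a universal constant. Second, the number of random nodes needed to replace a given network on all inputs is set by an explicit exchange rate, which depends only on that network's eigenvalues and on the random ensemble. For linear networks, this settles the question in Ref. [2] about complicated inputs.

## I. MODEL

The input $s(n)$ is real, zero-mean and wide-sense stationary, with autocorrelation $R(t)$ and $R(0)=1$. Let $\mu$ be its spectral measure on the unit circle. Let $S$ be the density of the absolutely continuous part of $\mu$ with respect to normalized arc length $m$.

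We call the input *nondeterministic* if its best linear one-step forecast has positive error, or equivalently if $\log S$ is integrable. No hidden-state model or mixing condition is assumed. Any stationary signal of finite variance observed through independent white noise qualifies, chaotic or not.

The network state $x(n)\in\mathbb R^N$ is the stationary solution of

$$x(n+1)=Wx(n)+s(n)v, \tag{1}$$

where the eigenvalues $d_1,\dots,d_N$ of $W$ lie in the open unit disk $\mathbb D$. We discard directions that the input cannot reach, so that $v,Wv,\dots,W^{N-1}v$ span $\mathbb R^N$. The matrix $W$ need not be diagonalizable.

With $C=\langle x(n)x(n)^\top\rangle$ and $p_k=\langle s(n-k)x(n)\rangle$, the memory and predictive capacities of Ref. [2] are

$$MC=\sum_{k\ge1}p_k^\top C^{-1}p_k,\qquad PC=\sum_{k\le0}p_k^\top C^{-1}p_k. \tag{2}$$

We use them only when $\sum_tR(t)^2<\infty$, in which case both are finite.

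Let $C_{\rm res}$ be the covariance of the residual of $x(n)$ after linear regression on the future $s(n),s(n+1),\dots$. The *linear predictive information* is

$$I=\frac12\log\frac{\det C}{\det C_{\rm res}}=-\frac12\sum_{j=1}^N\log(1-\rho_j^2), \tag{3}$$

where the $\rho_j$ are the canonical correlations between state and future. It is finite for every nondeterministic input. For Gaussian input it is the part of the predictive information [9] that the state retains. If $d\mu=S\,dm$ with $0<S_{\min}\le S\le S_{\max}<\infty$, then

$$2S_{\min}I\le PC\le 2S_{\max}I. \tag{4}$$

As shown in Appendix A, all three quantities depend on the network only through the Blaschke product

$$B(z)=\prod_{i=1}^Nb_{d_i}(z),\qquad b_d(z)=\frac{z-d}{1-\bar dz}. \tag{5}$$

We therefore name a network by its Blaschke product. The network $AB$ pools the eigenvalues of $A$ and $B$, with repeated eigenvalues realized by nodes in series. The empty network has $I=0$. The gain from adding $B$ to $A$ is

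$$I(B\mid A):=I(AB)-I(A).$$

Finally, a *test input* is one with

$$R(t)=\epsilon\,\mathrm{Re}\,w^{t-1}\quad(t\ge1)\qquad\text{or}\qquad R(t)=\epsilon\,\mathrm{Im}\,w^{t-1}\quad(t\ge1), \tag{6}$$

where $w\in\mathbb D$ and $\epsilon>0$ is small enough that $S$ is bounded away from zero.

## II. RESULTS

Two regressors can be nearly useless separately and very informative together, since one may cancel noise in the other. The usual way to exclude this is to assume that they are independent given the target [10], which the nodes of a network generally are not. Nevertheless, such synergy never occurs in a linear network.

**Theorem 1.** *For every nondeterministic input and all networks $A,A',B$,*

$$0\le I(B\mid AA')\le I(B\mid A). \tag{7}$$

This gives a recipe for optimizing recurrent weights with a global guarantee. Fix a compact set $D\subset\mathbb D$, symmetric under conjugation. Starting from the empty network, repeatedly add the eigenvalue in $D$ with the largest gain, along with its conjugate if it is not real. The argument of Ref. [11] shows that after $k$ steps

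$$I\ge(1-e^{-k/N})\,I(B) \tag{8}$$

for every $N$-node network $B$ with eigenvalues in $D$. Each step is a search over one complex number.

Our main result compares two arbitrary nonempty networks. Define

$$\Theta=\inf_{z\in\mathbb D}\frac{1-|A(z)|^2}{1-|B(z)|^2},\qquad L=\inf_{z\in\mathbb D}\frac{\log|A(z)|^{-2}}{1-|B(z)|^2},$$

and let $c=3-4\log2\approx0.227$.

**Theorem 2.** *For every nondeterministic input,*

$$I(A)\ \ge\ (1-e^{-cL})\,I(B)\ \ge\ 0.2\,\Theta\,I(B). \tag{9}$$

*Conversely, if $I(A)\ge q\,I(B)$ for all test inputs, then $q\le\Theta$.*

The worst-case value of $I(A)/I(B)$ thus lies between $0.2\,\Theta$ and $\Theta$. A network that achieves a fraction $q$ of another's performance on all test inputs achieves a fraction $0.2\,q$ on all nondeterministic inputs. These include inputs with long memory, spectral lines or arbitrarily large dynamic range, for which Eq. (4) gives no uniform control.

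We turn to random networks. Let $\nu$ be any probability distribution on $\mathbb D$ that is symmetric under conjugation. Draw $M$ eigenvalues independently from $\nu$, and add the conjugate of each one that is not real. The resulting network $A_M$ has between $M$ and $2M$ nodes. The random linear networks of Ref. [2] have $\nu=\mathcal U[-1,1]$.

Define the *exchange rate* between a nonempty network $B$ and the ensemble $\nu$ by

$$\Lambda=\sup_{z\in\mathbb D}\frac{1-|B(z)|^2}{\int\left(1-|b_d(z)|^2\right)d\nu(d)}. \tag{10}$$

**Theorem 3.** *For every nondeterministic input,*

$$\mathbb E\,I(A_M)\ge(1-e^{-cM/\Lambda})\,I(B). \tag{11}$$

*Conversely, if $\mathbb E\,I(A_M)\ge q\,I(B)$ for all test inputs, then $M\ge q\Lambda/2$.*

The number of draws needed to recover half of $I(B)$ in expectation on every input therefore lies between $\Lambda/4$ and $\lceil3.1\Lambda\rceil$. In Eq. (11), $B$ may be the network optimized for the input at hand.

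Predictive capacity has no analogue of Theorem 2. The delay lines $A=z$ and $B=z^2$ have $\Theta=1/2$, yet $PC(A)/PC(B)$ can be arbitrarily small (Appendix F). Even so, Theorem 3 implies that the same exchange rate governs $PC$ up to a logarithm.

**Theorem 4.** *Let $B$ have $N$ nodes, let $0<\eta,\delta<1$, and let*

$$M\ge9\Lambda\log\frac{10N}{\eta\delta}. \tag{12}$$

*With probability at least $1-\delta$, the inequalities*

$$PC(A_M)\ge(1-\eta)PC(B),\qquad MC(A_M)\ge(1-\eta)MC(B)$$

*hold simultaneously for all inputs with $\sum_tR(t)^2<\infty$. Conversely, if $\mathbb E\,PC(A_M)\ge q\,PC(B)$ for all test inputs, then $M\ge q\Lambda/2$.*

The factor $\log N$ cannot be removed from this simultaneous statement (Appendix F).

It remains to evaluate $\Lambda$; the calculations are in Appendix F. Assign to a real eigenvalue $d$ the time scale $T=(1+d)/(1-d)$. For one node and $\nu=\mathcal U[-1,1]$,

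$$\frac1{4J}\le\Lambda\le\frac1J,\qquad J=\frac{\log(1+T)}T+T\log\Big(1+\frac1T\Big)-1. \tag{13}$$

The optimized node of Ref. [2] has $d\approx0.8$, which gives $1/J\approx4.9$. The agreement with the observed factor of five is closer than our constants warrant. What the theorems show is that a bounded number of random nodes recovers any fixed fraction of this node's performance, however complicated the input.

The factor does depend on the optimized eigenvalue, and grows as $T/\log T$ when $d\to1$. This growth is realized by the test input with $w=d$, for which the single node $d$ becomes optimal as $\epsilon\to0$.

The choice of ensemble matters greatly. Let $\tau=\max_{|z|=1}|B'(z)|$ be the peak group delay of $B$, which equals $T$ for one node with $d\ge0$.

| Random ensemble | Network to be matched | Exchange rate |
|---|---|---|
| Uniform on $\mathbb D$ | Any | $\tau\le\Lambda\le2\tau$ |
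| Uniform on $[-1,1]$ | One node, large $T$ | $\Lambda\asymp T/\log T$ |
| $\log T$ uniform on $[0,\log T_{\max}]$, with $T_{\max}\ge2$ | $N$ real eigenvalues with time scales in $[1,T_{\max}]$ | $\Lambda\le2N\log T_{\max}$ |

Theorem 2 also covers the common practice of rescaling a dense matrix to a fixed spectral radius $g<1$. With $G=(1+g)/(1-g)$, any such $M$-node network has $L\ge M/(G\tau)$ and $\Theta\le GM/\tau$. At fixed $g$, a size of order $\tau$ is therefore necessary and sufficient to recover half of $I(B)$ on every nondeterministic input, however the network is wired.

## III. DISCUSSION

For linear networks, optimization can save many nodes only by placing eigenvalues where the random ensemble rarely puts them. Eq. (10) measures that mismatch, and the complexity of the input adds at most a constant factor for $I$ and a logarithmic factor for $PC$. A poorly chosen ensemble costs a factor comparable to the time scale being matched. For real eigenvalues, log-uniform sampling reduces the cost to the logarithm of the range of time scales.

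Several questions remain. We do not know the best constant in Eq. (9). Nor do we know whether $\log N$ is needed in Theorem 4 when the input is fixed before the network is drawn. The proofs assume one input channel and noiseless nodes, and the readouts they produce may be badly conditioned. They say nothing about nonlinear networks, so that part of the question in Ref. [2] is not answered here.

## Appendix A: Derivation of expressions for $I$, $PC$, $MC$

Send $s(n-1-k)$ to $z^k$ for $k\in\mathbb Z$. This identifies the closed complex span of the input with $L^2(\mu)$. The future becomes the closed span of $z^{-1},z^{-2},\dots$.

Write $\|\cdot\|$ for the norm of $L^2(m)$ and $\|\cdot\|_\mu$ for that of $L^2(\mu)$. Let $P_+$ be the orthogonal projection of $L^2(m)$ onto the Hardy space $H^2$, and let $P_-=1-P_+$. The Poisson kernel is $\omega_d(z)=(1-|d|^2)/|z-d|^2$.

By Eq. (1), the nodes become the entries of $(1-zW)^{-1}v$. These are linearly independent, so they span

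$$K_B=\Big\{\frac{p(z)}{\prod_i(1-\bar d_iz)}:\deg p<N\Big\}=H^2\ominus BH^2.$$

Eqs. (2) and (3) do not depend on the basis of $K_B$. We use Eq. (3), with Hermitian Gram matrices, to define $I(B)$ for every finite Blaschke product, whether or not its zeros come in conjugate pairs.

We need four standard facts [12]. Let $e_1,\dots,e_N$ be a basis of $K_B$ that is orthonormal in $L^2(m)$.

* **(a)** $K_{AB}=K_B\oplus BK_A$ and $H^2=\bigoplus_{k\ge0}B^kK_B$, orthogonally in $L^2(m)$.
* **(b)** A function $f\in H^2$ lies in $K_B$ if and only if $B\bar z\bar f\in H^2$.
* **(c)** $\sum_i|e_i(z)|^2=(1-|B(z)|^2)/(1-|z|^2)$ in $\mathbb D$. On the circle this sum equals $|B'|=\sum_i\omega_{d_i}$.
* **(d)** For $\alpha\in\mathbb D$, the Frostman shift $B_\alpha=b_\alpha\circ B$ is a Blaschke product of degree $N$. With $\chi=\sqrt{1-|\alpha|^2}/(1-\bar\alpha B)$, the functions $\chi e_i$ form an orthonormal basis of $K_{B_\alpha}$ (Crofoot's theorem). On the circle, $|\chi|^2=\omega_\alpha(B)$ and $|B_\alpha'|=\omega_\alpha(B)|B'|$.

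For nondeterministic input, $S=|h|^2$ with $h$ outer, and $\log|h(d)|^2=\int\omega_d\log S\,dm$. By the Szegő–Kolmogorov and Beurling theorems [13], the map $f\mapsto(\bar hf,f)$ is an isometry of $L^2(\mu)$ onto $L^2(m)\oplus L^2(\mu_{\rm sing})$ that carries the future onto $(H^2)^\perp\oplus L^2(\mu_{\rm sing})$. The residual of $f$ is therefore represented by $P_+(\bar hf)$.

The map $f\mapsto P_+(\bar hf)$ multiplies $(1-\bar dz)^{-1}$ by $\overline{h(d)}$. Differentiating in $\bar d$ at repeated zeros shows that it acts triangularly on $K_B$, with determinant $\prod_i\overline{h(d_i)}$. In the basis $e_i$ we thus have $\det C_{\rm res}=\prod_i|h(d_i)|^2$. If $C_B$ is the Gram matrix of the $e_i$ in $L^2(\mu)$, then

$$2I(B)=\log\det C_B-\int|B'|\log S\,dm. \tag{A1}$$

Adding nodes cannot decrease $I$. It multiplies $\det C$ by the Gram determinant of the new variables with the old ones projected out. It multiplies $\det C_{\rm res}$ by their Gram determinant with the future projected out as well, which is no larger. Hence $I(B\mid A)\ge0$.

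If $\sum_tR(t)^2<\infty$, then $d\mu=S\,dm$ with $S\in L^2(m)$. For any basis $y_j$ of $K_B$ that is orthonormal in $L^2(\mu)$, Parseval's identity gives

$$MC=\sum_j\|P_+(Sy_j)\|^2,\qquad PC=\sum_j\|P_-(Sy_j)\|^2. \tag{A2}$$

To prove Eq. (4), take the $y_j$ to be the canonical variates. Let $y$ be one of them and let $F$ be its projection on the future, so that $\|F\|_\mu=\rho$. Then

$$\|P_-(Sy)\|^2=\|P_-(SF)\|^2\le S_{\max}\rho^2.$$

In the other direction, $\rho^2=\int Sy\bar F\,dm\le\|P_-(Sy)\|\,\|F\|$, and

$$S_{\min}\|F\|^2\le S_{\min}\|F-\rho^2y\|^2\le\|F-\rho^2y\|_\mu^2=\rho^2(1-\rho^2).$$

So $\|P_-(Sy)\|^2\ge S_{\min}\rho^2/(1-\rho^2)$. Summing over $j$ and using $\rho^2\le-\log(1-\rho^2)\le\rho^2/(1-\rho^2)$ gives Eq. (4).

## Appendix B: Derivation of diminishing returns and a Harnack inequality

Fix finite Blaschke products $A$ and $B$, with $B$ of degree $N\ge1$. We express $I(B_\alpha\mid A)$ as a minimum of functions that are harmonic in $\alpha$ and do not involve $A$.

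By (a), each $f\in H^2$ has a unique expansion $f=\sum_ie_i\,\hat f_i(B)$ with $\hat f_i\in H^2$. Write $\hat f$ for the vector of the $\hat f_i$. Multiplying $f$ by $B$ multiplies $\hat f(\gamma)$ by $\gamma$. For every $\gamma\in\mathbb D$,

$$\{f\in K_{AB}:\hat f(\gamma)=0\}=(B-\gamma)K_A. \tag{B1}$$

Indeed, the right side is contained in the left because $K_A$ and $BK_A$ both lie in $K_{AB}$. The map $f\mapsto\hat f(\gamma)$ sends the $e_i$ to the unit vectors, so it is onto $\mathbb C^N$. Both sides therefore have dimension $\deg A$.

For a tuple $F=(f_1,\dots,f_N)$, let $\hat F$ be the matrix whose $j$th column is the vector associated with $f_j$. Define

$$\Psi_F(\alpha)=\int\omega_\alpha(B)\sum_j|f_j|^2\,d\mu-N-\log|\det\hat F(\alpha)|^2-\int\omega_\alpha(B)|B'|\log S\,dm,$$

with value $+\infty$ where the determinant vanishes. We claim that

$$2I(B_\alpha\mid A)=\min_{F\in(K_{AB})^N}\Psi_F(\alpha). \tag{B2}$$

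By (a) and (d), an orthonormal basis of $K_{AB_\alpha}$ consists of the $\chi e_j$ together with $B_\alpha$ times an orthonormal basis of $K_A$. Since $|B_\alpha|=1$ on the circle, the second group has Gram matrix $C_A$ in $L^2(\mu)$. Taking a Schur complement,

$$\frac{\det C_{AB_\alpha}}{\det C_A}=\min_{g_1,\dots,g_N\in K_A}\det\mathrm{Gram}_\mu\,(\chi e_j-B_\alpha g_j)_j.$$

Now $\chi e_j-B_\alpha g_j=\chi f_j$, where $f_j=e_j-(B-\alpha)g_j/\sqrt{1-|\alpha|^2}$. By Eq. (B1), these tuples are exactly the $F\in(K_{AB})^N$ for which $\hat F(\alpha)$ is the identity. The ratio is thus the minimum of $\det\Gamma_F$ over such $F$, where $\Gamma_F$ is the positive definite Gram matrix of $F$ in $L^2(\omega_\alpha(B)\,d\mu)$.

Any tuple with $\hat F(\alpha)$ invertible is one of these multiplied on the right by an invertible matrix $X$. Moreover,

$$\log\det\Gamma=\min_X\big[\operatorname{tr}(X^*\Gamma X)-N-\log|\det X|^2\big],$$

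because $\operatorname{tr}Y-N\ge\log\det Y$ for positive definite $Y$, with equality at the identity. Together with Eq. (A1) and (d), this proves Eq. (B2) and shows that the minimum is attained.

Replacing $A$ by $AA'$ enlarges the set over which Eq. (B2) minimizes and leaves $\Psi_F$ unchanged. Setting $\alpha=0$ proves Theorem 1, for all finite Blaschke products.

Write $u_A(d):=I(b_d\mid A)$ for the gain from one node. Adding the zeros of $B$ one at a time and using Theorem 1 gives

$$I(B)-I(A)\le I(B\mid A)\le\sum_{i=1}^Nu_A(d_i). \tag{B3}$$

A greedy step therefore gains at least $[I(B)-I(A)]/N$, which yields Eq. (8).

Next, let $F$ attain the minimum in Eq. (B2) at a given $\alpha$. We show that $\det\hat F$ has no zero in $\mathbb D$. Suppose it vanishes at $\gamma$, necessarily with $\gamma\ne\alpha$. A unitary change of the tuple leaves $\Psi_F$ unchanged, so we may assume that the first column of $\hat F(\gamma)$ is zero. By Eq. (B1), $f_1=(B-\gamma)g$ for some $g\in K_A$.

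Replace $f_1$ by $(1-\bar\gamma B)g$, which also lies in $K_{AB}$. Its modulus on the circle is unchanged, while $|\det\hat F(\alpha)|$ is multiplied by $1/|b_\gamma(\alpha)|>1$. This lowers $\Psi_F(\alpha)$, a contradiction.

Consequently $\Psi_F$ is harmonic on all of $\mathbb D$. It majorizes the nonnegative function $\alpha'\mapsto2I(B_{\alpha'}\mid A)$ and touches it at $\alpha$. Harnack's inequality for $\Psi_F$ gives

$$I(B_{\alpha'}\mid A)\le\mathcal H(\alpha,\alpha')\,I(B_\alpha\mid A),\qquad\mathcal H(\alpha,\alpha')=\frac{1+|b_\alpha(\alpha')|}{1-|b_\alpha(\alpha')|}. \tag{B4}$$

Thus $\alpha\mapsto I(B_\alpha\mid A)$ is continuous. It is touched from above at every point by a harmonic function, so it is superharmonic. Taking $B=z$ shows that $u_A$ is continuous, nonnegative and superharmonic.

## Appendix C: Derivation of lower bounds for $I$

Both lower bounds follow from one inequality. Suppose that a finite positive measure $\sigma$ on $\mathbb D$ satisfies

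$$1-|B(z)|^2\le\int\log|b_d(z)|^{-2}\,d\sigma(d)\qquad\text{for all }z\in\mathbb D. \tag{C1}$$

We show that, for every finite Blaschke product $A$,

$$c\,I(B\mid A)\le\int u_A\,d\sigma. \tag{C2}$$

The idea is to average over Frostman shifts, as in the classical proof of Frostman's theorem [12]. Let $\alpha$ be uniform on $\mathbb D$, and let $\beta$ be the expected counting measure of the zeros of $B_\alpha$. We have

$$\mathbb E\,\frac{1-|\alpha|}{1+|\alpha|}=\int_0^12t\,\frac{1-t}{1+t}\,dt=c.$$

Eq. (B4) with $\alpha'=0$, followed by Eq. (B3) for $B_\alpha$, gives

$$c\,I(B\mid A)\le\mathbb E\,I(B_\alpha\mid A)\le\int u_A\,d\beta. \tag{C3}$$

By Jensen's formula, the mean of $\log|b_\alpha(w)|$ over $|\alpha|=t$ is $\log\max(t,|w|)$. Hence

$$\int\log|b_d(z)|^{-2}\,d\beta(d)=\mathbb E\log|B_\alpha(z)|^{-2}=-4\int_0^1t\log\max(t,|B(z)|)\,dt=1-|B(z)|^2.$$

So Eq. (C1) says that the Green potential of $\beta$ is everywhere at most that of $\sigma$.

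The functions $u_k(d)=\min\{u_A(d),\,k\log|d|^{-1}\}$ increase to $u_A$. Each is nonnegative, superharmonic and tends to zero at the circle. By the Riesz decomposition theorem [14], each is therefore a Green potential:

$$u_k(d)=\int\log|b_d(z)|^{-2}\,d\pi_k(z)$$

for some positive measure $\pi_k$. Tonelli's theorem gives $\int u_k\,d\beta\le\int u_k\,d\sigma$. Monotone convergence and Eq. (C3) now prove Eq. (C2).

*Proof of Eq. (9).* Let $a_i$ be the zeros of $A$. We have $L\ge\Theta$ because $\log t^{-1}\ge1-t$, and $\Theta>0$ by (c). The measure $\sigma=L^{-1}\sum_i\delta_{a_i}$ satisfies Eq. (C1).

We use the multilinear extension, as in Ref. [15]. Let $A^{(p)}$ retain each factor of $A$ independently with probability $p$, and put $\phi(p)=\mathbb E\,I(A^{(p)})$. The derivative $\phi'(p)$ is the sum over $i$ of the expected gain from factor $i$, given the other retained factors. By Theorem 1, each such gain is at least $u_{A^{(p)}}(a_i)$. Eqs. (C2) and (B3) give

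$$\phi'(p)\ge\mathbb E\sum_iu_{A^{(p)}}(a_i)\ge cL\,\mathbb E\,I(B\mid A^{(p)})\ge cL\,[I(B)-\phi(p)].$$

Since $\phi(0)=0$ and $\phi(1)=I(A)$, the first inequality of Eq. (9) follows.

Evaluating at a zero of $B$ shows that $\Theta\le1$. By concavity, $1-e^{-cL}\ge1-e^{-c\Theta}\ge(1-e^{-c})\Theta$. Finally, $1-e^{-c}=1-16e^{-3}>0.2$.

*Proof of Eq. (11).* The numerator and denominator in Eq. (10) are both comparable to $1-|z|^2$, so $\Lambda$ is finite. Evaluating at a zero of $B$ gives $\Lambda\ge1$. The measure $\sigma=\Lambda\nu$ satisfies Eq. (C1).

We may assume $\mathbb E\,I(A_M)<\infty$, so that all expectations below are finite. Let $A_k$ be the network after $k$ draws. Adding a conjugate eigenvalue cannot decrease $I$, so

$$\mathbb E\,[I(A_{k+1})-I(A_k)\mid A_k]\ge\int u_{A_k}\,d\nu\ge\frac c\Lambda\,[I(B)-I(A_k)].$$

By induction, $I(B)-\mathbb E\,I(A_M)\le(1-c/\Lambda)^MI(B)$, which implies Eq. (11).

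## Appendix D: Derivation of the converse bounds

For bounded $\varphi$, let $H_\varphi f=P_-(\varphi f)$ be the Hankel operator on $H^2$. Given a real, absolutely summable sequence $\psi$, take $R(t)=\epsilon\psi(t)$ for $t\ge1$, and put $\varphi=\sum_{t\ge1}\psi(t)z^{-t}$. Then $S=1+\epsilon(\varphi+\bar\varphi)$, and $P_-(Sf)=\epsilon H_\varphi f$ for $f\in H^2$.

Let $Q(A)=\sum_i\|H_\varphi e_i\|^2$, where $e_i$ is now a basis of $K_A$ orthonormal in $L^2(m)$. The norms of $L^2(\mu)$ and $L^2(m)$ agree up to a factor $1+O(\epsilon)$. Eqs. (A2) and (4) therefore give

$$PC(A)=\epsilon^2Q(A)\,[1+O(\epsilon)],\qquad2I(A)=\epsilon^2Q(A)\,[1+O(\epsilon)], \tag{D1}$$

with constants that depend on $\psi$ but not on $A$.

For a real network, choose the $e_i$ to have real Taylor coefficients. For the two sequences in Eq. (6), the coefficient of $z^{-j-1}$ in $H_\varphi e_i$ is the real or imaginary part of $w^je_i(w)$. By (c),

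$$Q_{\rm Re}(A)+Q_{\rm Im}(A)=\frac{\sum_i|e_i(w)|^2}{1-|w|^2}=\frac{1-|A(w)|^2}{(1-|w|^2)^2}. \tag{D2}$$

Suppose that a possibly random network $A$ satisfies $\mathbb E\,I(A)\ge q\,I(B)$ on all test inputs, or the same inequality for $PC$. Letting $\epsilon\to0$ and adding the two cases yields

$$\mathbb E\,[1-|A(w)|^2]\ge q\,[1-|B(w)|^2]\qquad\text{for all }w\in\mathbb D.$$

For nonrandom $A$ this says $q\le\Theta$, which completes Theorem 2.

For $A=A_M$, use $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[0,1]$, together with the symmetry of $\nu$. The left side is then at most $2M\int(1-|b_d(w)|^2)\,d\nu(d)$. Hence $2M\ge q\Lambda$, which proves the converses in Theorems 3 and 4.

## Appendix E: Derivation of lower bounds for $PC$, $MC$

Let $U=A\bar B$ on the circle, and let $\kappa$ be twice the trace norm of $H_U$. This number does not depend on the input. We first show that it is small for $A=A_M$. We then use it to construct a multiplier from $K_B$ into $K_A$, in the sense of Ref. [16], that is uniformly close to one.

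Take $\varphi=P_-\bar B$ in Appendix D; its coefficients are real and absolutely summable. The operator $H_\varphi=H_{\bar B}$ is isometric on $K_B$ and vanishes on $BH^2$. So $Q(B)=N$, which is also its squared Hilbert–Schmidt norm. The decomposition $H^2=K_A\oplus AH^2$ gives

$$\|H_U\|_{\rm HS}^2=N-Q(A).$$

Apply Eq. (11) to this input and let $\epsilon\to0$ using Eq. (D1). For $A=A_M$ we obtain $\mathbb E\,\|H_U\|_{\rm HS}^2\le Ne^{-cM/\Lambda}$. As $H_U$ has rank at most $N$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\kappa\le2Ne^{-cM/(2\Lambda)}. \tag{E1}$$

The diagonal and first superdiagonal of a Hankel matrix together contain all the negative Fourier coefficients of its symbol. Each has $\ell^1$ norm at most the trace norm (compare Ref. [17]). For $f\in H^\infty$, the operator $H_{Uf}$ is $H_U$ composed with multiplication by $f$. It follows that

$$\|P_-(Uf)\|_\infty\le\kappa\|f\|_\infty.$$

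Suppose $\kappa<1/5$. Define $f_0=1$ and $f_{k+1}=\overline{P_-(Uf_k)}$. Then $f_k\in H^\infty$ and $\|f_k\|_\infty\le\kappa^k$. Also $Uf_k-\bar f_{k+1}=P_+(Uf_k)\in H^\infty$. Put

$$r=1-(Uf_1-\bar f_2)-(Uf_3-\bar f_4)-\cdots.$$

Then $r\in H^\infty$ and $\|r-1\|_\infty\le\xi:=\kappa/(1-\kappa)$. Since $|U|=1$, regrouping the series gives

$$U\bar r=(Uf_0-\bar f_1)+(Uf_2-\bar f_3)+\cdots\in H^\infty.$$

For $f\in K_B$ we have $A\bar z\,\overline{rf}=(U\bar r)(B\bar z\bar f)\in H^2$. By (b), $rK_B\subset K_A$. In other words, every readout of $B$ is reproduced by a readout of $A$ with relative error at most $\xi$ at every frequency.

Now take any input with $S\in L^2(m)$, and let $y_j$ be a basis of $K_B$ orthonormal in $L^2(\mu)$. Multiplication by $r$ has norm at most $1+\xi$ in $L^2(\mu)$. Eq. (A2) expresses the capacities as squared Hilbert–Schmidt norms, so

$$PC(A)\ge\frac{\sum_j\|P_-(Sry_j)\|^2}{(1+\xi)^2},\qquad MC(A)\ge\frac{\sum_j\|P_+(Sry_j)\|^2}{(1+\xi)^2}.$$

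For prediction, note that $1/r\in H^\infty$ with norm at most $1/(1-\xi)$, and that $P_-(Sy_j)=P_-\big(r^{-1}P_-(Sry_j)\big)$. Hence

$$PC(A)\ge\Big(\frac{1-\xi}{1+\xi}\Big)^2PC(B)=(1-2\kappa)^2PC(B).$$

For memory, consider the conjugation $f\mapsto\tilde f=B\bar z\bar f$. It preserves both norms, preserves $K_B$, commutes with multiplication by $S$, and maps $(H^2)^\perp$ onto $BH^2$. Thus the $\tilde y_j$ are another orthonormal basis, and $\|P_-(Sy_j)\|\le\|P_+(S\tilde y_j)\|$. This gives $\sum_j\|Sy_j\|^2\le2MC(B)$. Writing $r=1+(r-1)$ and using the triangle inequality,

$$MC(A)\ge\Big(\frac{1-\sqrt2\,\xi}{1+\xi}\Big)^2MC(B)=\big(1-(1+\sqrt2)\kappa\big)^2MC(B).$$

Both prefactors are at least $1-5\kappa$. Since $2/c<9$, Eqs. (12) and (E1) and Markov's inequality show that $5\kappa\le\eta$ with probability at least $1-\delta$. This proves Theorem 4.

## Appendix F: Exchange rates and counterexamples

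The identity $1-|b_a(z)|^2=(1-|a|^2)(1-|z|^2)/|1-\bar az|^2$, combined with Möbius invariance, gives

$$1-|b_d(z)|^2\le\mathcal H(d,a)\,\big(1-|b_a(z)|^2\big),\qquad1-|b_a(d)|^2\le\frac4{\mathcal H(d,a)}. \tag{F1}$$

Let $J(d)=\int\mathcal H(d,a)^{-1}d\nu(a)$. The first inequality gives $\Lambda\le\sum_i1/J(d_i)$. For one node, the second gives $\Lambda\ge1/(4J(d))$ on taking $z=d$. For real eigenvalues with time scales $T$ and $T'$, we have $\mathcal H^{-1}=\min(T/T',T'/T)$.

Under $\mathcal U[-1,1]$, the time scale $T'$ has density $(1+T')^{-2}$ on $(0,\infty)$, and integration gives Eq. (13). For real $w$, Eq. (D2) shows that $b_w$ maximizes $Q_{\rm Re}$ among all networks. A network $A$ attains the fraction $1-|A(w)|^2$ of that maximum, which for this ensemble has mean at most $4MJ(w)$.

Under the log-uniform ensemble,

$$J=\frac{2-1/T-T/T_{\max}}{\log T_{\max}}\ge\frac1{2\log T_{\max}}\qquad(1\le T\le T_{\max},\ T_{\max}\ge2).$$

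By (c) and the maximum principle, $\tau=\sup_{\mathbb D}(1-|B|^2)/(1-|z|^2)$. For the uniform distribution on $\mathbb D$, the denominator of Eq. (10) is

$$(1-|z|^2)\sum_{k\ge0}\frac{|z|^{2k}}{(k+1)(k+2)}.$$

The sum lies in $[1/2,1]$, so $\tau\le\Lambda\le2\tau$.

If $A$ has $M$ zeros $a_i$ of modulus at most $g$, Eq. (F1) places $\sum_i(1-|b_{a_i}(z)|^2)$ between $M(1-|z|^2)/G$ and $MG(1-|z|^2)$. This sum is at least $1-|A|^2$ and at most $\log|A|^{-2}$. The stated bounds on $L$ and $\Theta$ follow.

To see that Theorem 2 fails for $PC$, let $\gamma$ be small. Spread spectral mass $1-2\gamma^2$ uniformly over frequencies within $\gamma$ of $0$, mass $\gamma^2$ over those within $\gamma^5$ of $\pi$, and mass $\gamma^2$ over the whole circle. Then

$$PC(z)=\sum_{t\ge1}R(t)^2\le\int S^2dm=O(\gamma^{-1}).$$

The readout $s(n-1)-s(n-2)$ of the network $z^2$ has variance $O(\gamma^2)$. Its squared covariances with the future sum to

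$$\sum_{t\ge1}[R(t)-R(t+1)]^2=\frac12\int S^2|1-z|^2dm-[1-R(1)]^2,$$

which is of order $\gamma^{-1}$. So $PC(z^2)$ is at least of order $\gamma^{-3}$, and $PC(z)/PC(z^2)\to0$.

Finally, we show that $\log N$ is needed in Theorem 4. Take $M=KN$ for a fixed integer $K$. Let $B$ have $N$ real zeros so far apart that $1-|b_{d_i}(d_j)|^2\le1/(4M)$ for $i\ne j$, and let $\nu$ be uniform on them. Then $\Lambda\le N$, so $M\ge K\Lambda$. By the coupon collector bound, some zero $w$ is never drawn, with probability tending to one as $N\to\infty$. For that $w$, Eqs. (D1) and (D2) give a test input on which $PC(A_M)/PC(B)$ tends to a limit of at most $1/4$ as $\epsilon\to0$.
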